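\documentclass[journal]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{Event-triggered Distributed Optimization Under Minimal Connectivity via Exact Passivity Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exactly on which weight-balanced networks the event-triggered optimization algorithm of Li, Su and Liu converges. First, we compute the exact input feedforward passivity (IFP) index of an agent that waits a prescribed time after each broadcast. This gives a local triggering rule with a positive minimum inter-event time and a sharp bound on the coupling gain. Then, for strongly convex objectives that may be nonsmooth and constrained, we prove that the estimates converge without any connectivity assumption. Optimality is guaranteed if and only if the edges of infinite total weight form a connected graph. Next, for smooth objectives, we show that the error decays geometrically in the number of connectivity epochs, however long they are. Finally, we find the exact IFP index of the Euler discretization and prove the same results for it in the smooth case.
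\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{gents} in distributed optimization minimize a sum of private objective functions by exchanging estimates with their neighbors. Both discrete-time methods \cite{nedic,vanscoy} and continuous-time methods \cite{kia,lch} are available. Their usefulness depends on how much they require of the network and on how often they transmit.

The first question is which graph condition is really needed. Linear rates over time-varying graphs are obtained in \cite{nedic,vanscoy} when connectivity recurs within windows of bounded length. The work \cite{lch} uses input feedforward passivity (IFP) to treat uniformly jointly strongly connected (UJSC) balanced digraphs, and gives an exponential rate when the graph is strongly connected at all times. Much less suffices for first-order consensus on balanced graphs: only the edges of infinite total weight must form a connected graph \cite{ht}, and rates are given in \cite{mg}. These proofs order scalar states and use the fact that their convex hull shrinks, which fails for primal--dual dynamics. In optimization, links that merely recur infinitely often are allowed in \cite{lu} for scalar gossip and in \cite{wulu} for dual gradient methods with nonsmooth constrained objectives. Both use undirected graphs and give asymptotic convergence under this condition, and \cite{wulu} solves a local minimization problem at every step.

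The second question is how to replace continuous communication by events. Exponential convergence without Zeno behavior is obtained on fixed undirected graphs in \cite{du}. The work \cite{su} treats resource allocation over infinitely jointly connected balanced digraphs; it estimates the loss of passivity under sampling and tests events at periodic instants. The closest result to ours is due to Li, Su and Liu \cite[Theorem~1]{lsl}. They prove asymptotic convergence of an event-triggered primal--dual algorithm for smooth strongly convex objectives over UJSC balanced digraphs, assuming that a solution exists for all time. Their remedy for Zeno behavior gives up exact convergence.

In this work, we keep the algorithm and the triggering threshold of \cite{lsl}, and add a local waiting time after each broadcast. We remove the existence assumption and the smoothness assumption, and replace UJSC by a necessary and sufficient condition (Theorem~\ref{th:main}). For smooth objectives we give a rate on every network that satisfies this condition (Theorem~\ref{th:rate}). The relation between the gain and the waiting time is sharp (Theorem~\ref{th:sharp}). In discrete time we find the exact IFP index, which corrects the one in \cite{lsl} (Theorem~\ref{th:dt}). To our knowledge, neither convergence nor a rate was known for this algorithm without uniform connectivity, even with continuous communication.

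\section{Preliminaries}
\subsection{Notation}
The Euclidean norm is $\|\cdot\|$ and the imaginary unit is $\mathrm{i}$. Pointwise relations involving derivatives or weights hold for almost every $t$. For a scalar function $V$, the inequality $\dot V\le w$ means $V(t)-V(s)\le\int_s^t w$ for all $s\le t$, so downward jumps are allowed.

\subsection{Convex Analysis}
Let $f:\mathbb{R}^m\to\mathbb{R}\cup\{+\infty\}$ be proper, lower semicontinuous and convex, with subdifferential $\partial f$. It is \textit{$\mu$-strongly convex} if $f-\frac\mu2\|\cdot\|^2$ is convex. It is \textit{$l$-smooth} if it is finite and has an $l$-Lipschitz gradient. We use two standard facts.

(F1) \cite[Theorem~3.4, Proposition~3.3, Lemma~3.3]{brezis} If $p$ is locally Lipschitz and $\partial f(x(0))\ne\emptyset$, then $\dot x\in p(t)-\partial f(x)$ has a unique locally Lipschitz solution on $[0,\infty)$. The function $f(x(t))$ is locally absolutely continuous, with derivative $(p-\dot x)^T\dot x$.

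(F2) Let $f$ be $\mu$-strongly convex and $l$-smooth, and let $\zeta=\nabla f(x+y)-\nabla f(x)-\mu y$. By \cite[Theorem~2.1.5]{nesterov} applied to $f-\frac\mu2\|\cdot\|^2$, we have $\zeta^Ty\ge\|\zeta\|^2/(l-\mu)$ and
\[
f(x+y)-f(x)-\nabla f(x)^Ty\ge\tfrac\mu2\|y\|^2+\tfrac{\|\zeta\|^2}{2(l-\mu)}.
\]
If $l=\mu$, then $\zeta=0$ and the quotients are omitted. The first inequality implies that $x\mapsto x-\delta\nabla f(x)$, $\delta>0$, is Lipschitz with constant $\max\{1-\delta\mu,\delta l-1\}$.

\subsection{Communication Network and Graph Theory}
The agent set is $\mathcal N=\{1,\dots,N\}$, $N\ge2$. The weight $a_{ij}(t)\ge0$ is positive when $i$ receives from $j$, and $a_{ii}=0$. Let $d_i=\sum_ja_{ij}$. The graph is \textit{weight-balanced} if $d_i=\sum_ja_{ji}$ for all $i$. The weights crossing any cut in the two directions are then equal.

The \textit{persistent graph} $\mathcal G_\infty$ joins $i$ and $j$ if $\int_0^\infty(a_{ij}+a_{ji})=\infty$. For balanced weights, it is connected if and only if $\int_0^\infty\sum_{i\in\mathcal S,j\notin\mathcal S}a_{ij}=\infty$ for every nonempty $\mathcal S\subsetneq\mathcal N$.

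We call the graph \textit{UJSC} if there are $T,\varepsilon>0$ such that, for every $t$, the edges with $\int_t^{t+T}a_{ij}\ge\varepsilon$ form a strongly connected graph. The definition in \cite{lsl} states no lower bound on the weights, but Theorem~\ref{th:main}(iv) shows that one is needed. A connected $\mathcal G_\infty$ is much weaker than UJSC: it allows fading links and arbitrarily long disconnections.

\subsection{Passivity}
A system with input $u$ and output $y$ is \textit{IFP($\nu$)} if it has a storage $V\ge0$ with $\dot V\le u^Ty-\nu\|u\|^2$. For sampled systems, $V$ may depend on the trajectory since the last sample. In discrete time, $\dot V$ is the forward difference divided by the stepsize.

\subsection{Problem Formulation}
The agents seek the solution $x^*$ of
\begin{equation}\label{eq:prob}
\min_{\mathrm x\in\mathbb R^m} f(\mathrm x),\qquad f=\sum_{i=1}^Nf_i .
\end{equation}

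\begin{assumption}\label{as:f}
Each $f_i:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and $\mu_i$-strongly convex with $\mu_i>0$. The relative interiors of the sets $\dom f_i$ have a common point.
\end{assumption}
\begin{assumption}\label{as:g}
The weights are measurable, and the graph is weight-balanced at every time.
\end{assumption}
\begin{assumption}\label{as:p}
Each agent knows its current incoming weights and the last broadcast values of its current in-neighbors.
\end{assumption}

\begin{remark}
Assumption~\ref{as:f} allows private convex constraints and makes $x^*$ exist uniquely. Assumption~\ref{as:p} is the protocol of \cite{lsl}: when a link appears, the last broadcast value is delivered over it, and this is not counted as an event.
\end{remark}

We write $\mu=\min_i\mu_i$, except in proofs that concern a single agent, where we drop the index $i$.

\section{Continuous-time Algorithm}
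\subsection{IFP-based Distributed Algorithm}
With subgradients in place of gradients, the algorithm of \cite{lsl}, which goes back to \cite{kia,lch}, is
\begin{subequations}\label{eq:alg}
\begin{align}
\dot x_i&\in-\partial f_i(x_i)-\lambda_i,\qquad\dot\lambda_i=-u_i,\label{eq:agent}\\
u_i&=\textstyle\sum_ja_{ij}(t)(\hat x_j-\hat x_i),\label{eq:u}
\end{align}
\end{subequations}
where $\hat x_i$ is the last value broadcast by agent $i$. The gains $\alpha,\beta$ of \cite{lsl} are absorbed in the data; to restore them, replace $f_i$ by $\alpha f_i$ and $a_{ij}$ by $\beta a_{ij}$. We always take $\partial f_i(x_i(0))\neq\emptyset$, $\hat x_i(0)=x_i(0)$ and $\sum_i\lambda_i(0)=0$. Balance gives $\sum_iu_i=0$, so $\sum_i\lambda_i(t)=0$ for all $t$.

For any reference point $z\in\dom f_i$, let
\[
U_i(t;z)=f_i(z)-f_i(x_i)-\lambda_i^T(x_i-z).
\]
The storage function of \cite{lch,lsl} is $U_i(t;x^*)+\|\dot x_i\|^2/\mu_i$. We let the reference point vary, and we replace the speed $\|\dot x_i\|$ by the solution of
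\begin{equation}\label{eq:q}
\dot q_i=-\mu_iq_i+\|u_i\|,
\end{equation}
where $q_i(0)$ is the distance from $-\lambda_i(0)$ to $\partial f_i(x_i(0))$.

\begin{lemma}\label{lem:agent}
For every locally bounded measurable input, system \eqref{eq:agent} satisfies $\|\dot x_i\|\le q_i$ and
\begin{align}
\dot U_i&\le u_i^T(x_i-z)+q_i^2,\label{eq:Udot}\\
U_i&\ge\tfrac{\mu_i}2\|x_i-z\|^2-q_i\|x_i-z\|.\label{eq:Ulow}
\end{align}
If $f_i$ is $l_i$-smooth, then $U_i\le l_i\|x_i-z\|^2+q_i^2/(2\mu_i)$.
\end{lemma}
\begin{proof}
The solution exists by (F1). For $s>0$ let $y(t)=\|x(t+s)-x(t)\|$. Strong monotonicity of $\partial f$ gives
\[
\dot y\le-\mu y+\|\lambda(t+s)-\lambda(t)\|.
\]
For any $\xi_0\in\partial f(x(0))$, monotonicity gives $\frac{d}{dt}\|x(t)-x(0)\|\le\|\xi_0+\lambda(t)\|$. Hence $y(0)\le sq(0)+O(s^2)$. Apply Gr\"onwall's inequality, divide by $s$ and let $s\to0$. Dominated convergence yields $\|\dot x\|\le q$.

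By (F1), $\dot U=\|\dot x\|^2+u^T(x-z)$, which proves \eqref{eq:Udot}. With $\xi=-\dot x-\lambda\in\partial f(x)$, we have
\begin{equation}\label{eq:breg}
U=\big[f(z)-f(x)-\xi^T(z-x)\big]+\dot x^T(x-z).
\end{equation}
The bracket is at least $\frac\mu2\|x-z\|^2$, and at most $\frac l2\|x-z\|^2$ in the smooth case. The two bounds follow for almost every $t$, and for all $t$ by continuity.
\end{proof}

Let $0=t_0^i<t_1^i<\cdots$ be the broadcast times of agent $i$. Suppose that they are at least $h_i>0$ apart, and call $[t^i_k,t^i_k+h_i)$ a \textit{waiting interval}. Put $t'=t_k^i$ if $t$ lies in this interval, and $t'=t$ if agent $i$ is not waiting. Let $\eta_i(t)=\int_{t'}^tq_i$. During a waiting interval, the error $e_i=x_i-\hat x_i$ satisfies $\|e_i\|\le\eta_i$. Define
\begin{equation}\label{eq:K}
\begin{gathered}
\cK(\tau)=\frac12\bigg(1+\frac\tau2+\sqrt{\tau+\frac{\tau^2}4+\frac\tau2\coth\frac\tau2}\bigg),\\
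K_i=\cK(\mu_ih_i)/\mu_i^2 .
\end{gathered}
\end{equation}
With $G=\frac12\coth\frac\tau2-\frac1\tau\in(0,\frac12)$, one has
\begin{equation}\label{eq:Kid}
4\cK\,(\cK-1-\tfrac\tau2)=\tau G,
\end{equation}
and therefore $0\le\cK-1-\frac\tau2\le\min\{\frac\tau8,\frac14\}$.

\begin{lemma}[IFP under sampling]\label{lem:ifp}
There is a function $S_i(t)$ such that
\begin{gather}
\dot S_i\le K_i\|u_i\|^2-q_i^2-\eta_i\|u_i\|,\label{eq:Sdot}\\
\frac{q_i(t)^2}{2\mu_i}\le S_i(t)\le K_i\mu_iq_i(t')^2+K_i\int_{t'}^t\|u_i\|^2.\label{eq:Sb}
\end{gather}
In particular, an agent sampled with period $h_i$ is IFP($-K_i$) from $u_i$ to $\hat x_i-z$, with storage $U_i+S_i$.
\end{lemma}
\begin{proof}
Replacing $t,u,\eta,S$ by $\mu t,u/\mu,\mu\eta,\mu S$, we may assume $\mu=1$ and $h=\tau$. Write $\cK=\cK(\tau)$, $b=\|u\|=\dot q+q$, and
\[
\epsilon=\frac{\tau G}{2\cK},\qquad P=\frac{\tau}{4(1+\epsilon)}\le\cK-1 .
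\]
Define
\[
S(t)=(\cK-P)q(t')^2+\int_{t'}^t(\cK b^2-q^2-\eta b).
\]
The upper bound in \eqref{eq:Sb} is immediate, and \eqref{eq:Sdot} holds with equality inside waiting intervals. Outside them,
\[
\cK b^2-q^2-\dot S=\cK\dot q^2+2Pq\dot q+(\cK-1)q^2\ge0.
\]

It remains for \eqref{eq:Sdot} to show that $S$ does not jump up at the end of a waiting interval, which we take to be $[0,\tau)$. Let
\[
\bar q=\tfrac1\tau\textstyle\int_0^\tau q,\quad y_1=\tfrac{q(0)+q(\tau)}2-\bar q,\quad y_2=\tfrac{q(\tau)-q(0)}2 .
\]
In the Hilbert space with squared norm $\int_0^\tau(\dot q^2+q^2)$, these three functionals are represented by
\[
\frac1\tau,\qquad\frac{\cosh(t-\tau/2)}{2\sinh(\tau/2)}-\frac1\tau,\qquad\frac{\sinh(t-\tau/2)}{2\cosh(\tau/2)}.
\]
These functions are orthogonal, with squared norms $1/\tau$, $G$ and $\frac12\tanh\frac\tau2\le\frac12$. Bessel's inequality gives
\[
\textstyle\int_0^\tau(\dot q^2+q^2)\ge\tau\bar q^2+y_1^2/G+2y_2^2 .
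\]
Integration by parts gives $\int_0^\tau(q^2+\eta b)=\tau\bar q\,q(\tau)+\frac12\tau^2\bar q^2$. Using \eqref{eq:Kid} and $\tau=4P(1+\epsilon)$, we obtain
\begin{align*}
&S(\tau^-)-S(\tau)\\
&=\cK\textstyle\int_0^\tau(\dot q^2+q^2)+4P(\bar q+y_1)y_2\\
&\qquad-\tau\bar q(\bar q+y_1+y_2)-\tfrac12\tau^2\bar q^2\\
&\ge\tfrac{\cK}{G}(y_1-\epsilon\bar q)^2+4Py_2(y_1-\epsilon\bar q)+2\cK y_2^2\ \ge0,
\end{align*}
because $G<\frac12$ and $P\le\cK$. This proves \eqref{eq:Sdot}.

The lower bound in \eqref{eq:Sb} is clear outside waiting intervals, since $\cK-P\ge1$. For $t\in[0,\tau)$, apply the jump inequality to the input that equals $b$ before $t$ and vanishes afterwards. Its response is $\tilde q(s)=e^{t-s}q(t)$ for $s\ge t$. Thus $S(t)\ge\int_t^\tau\tilde q^2+\tilde q(\tau)^2\ge q(t)^2/2$. The last claim follows by adding \eqref{eq:Udot} and \eqref{eq:Sdot}; the storage is nonnegative by \eqref{eq:Ulow} and \eqref{eq:Sb}.
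\end{proof}

\subsection{Event-triggered Mechanism}
Let $\phi_i=\sum_ja_{ij}\|\hat x_j-\hat x_i\|^2$, and let $\sigma_i(t)\ge0$ be measurable. The time $t_{k+1}^i$ is the infimum of all $t\ge t_k^i+h_i$ at which
\begin{equation}\label{eq:trig}
d_i(t)>0\quad\text{and}\quad d_i(t)\|e_i(t)\|^2\ge\sigma_i(t)^2\phi_i(t).
\end{equation}
Enforcing a waiting time is a standard device; see, e.g., \cite{selivanov}. The agents need no common clock. The design condition is that, for some $\gamma>0$,
\begin{equation}\label{eq:design}
K_id_i(t)+\sigma_i(t)\le\tfrac12-\gamma,\qquad\forall i\in\mathcal N,\ \forall t\ge0 .
\end{equation}
Each agent can check it from its own data.

The next lemma collects all that the convergence proofs use about the agents. Let
\[
\omega_i=\frac{\mu_i}{1+\mu_ih_i},\qquad M=2\max_i\frac{\mu_i}{\omega_i}\ge2 .
\]

\begin{lemma}\label{lem:est}
Under Assumptions \ref{as:f}--\ref{as:p} and \eqref{eq:design}, along every solution of \eqref{eq:alg}, \eqref{eq:trig} there are functions $r_i,R_i\ge0$ with
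\begin{gather}
\dot r_i\le\phi_i-\omega_ir_i,\quad R_i\le Mr_i,\quad\|\dot x_i\|^2\le M\mu_ir_i,\label{eq:P1}\\
d_i\|e_i\|^2\le\tfrac14\phi_i+3\omega_ir_i.\label{eq:P2}
\end{gather}
For every $z\in\dom f_i$, the function $V_i(t;z)=U_i(t;z)+R_i(t)$ satisfies
\begin{align}
V_i&\ge\tfrac\gamma4\big(\mu_i\|x_i-z\|^2+r_i\big),\label{eq:P3}\\
\dot V_i&\le\tfrac12\textstyle\sum_ja_{ij}\big(\|\hat x_j-z\|^2-\|\hat x_i-z\|^2\big)\notag\\
&\qquad-\tfrac\gamma2(\phi_i+\omega_ir_i).\label{eq:P4}
\end{align}
If $f_i$ is $l_i$-smooth, then also
\begin{equation}\label{eq:P5}
V_i\le l_i\|x_i-z\|^2+Mr_i .
\end{equation}
\end{lemma}
\begin{proof}
The Cauchy--Schwarz inequality gives $\|u\|^2\le d\phi$, so $K\|u\|^2\le\phi/2$. By \eqref{eq:q}, $\frac d{dt}q^2\le-\mu q^2+\|u\|^2/\mu$. Hence $Q=2K\mu q^2$ satisfies $\dot Q\le\phi-\mu Q$. Define
\[
\dot r=\phi-\omega r,\quad r(0)=Q(0),\qquad R=S+\tfrac\gamma2r .
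\]
Since $\omega\le\mu$ and $K\mu^2\ge1$, we have $r\ge Q\ge2q^2/\mu$. Since $\omega h\le1$,
\[
Q(t')+\textstyle\int_{t'}^t\phi\le e^{\omega(t-t')}r(t)\le3r(t).
\]
It follows that $S\le\frac32r$ and $2K\mu^2\int_{t'}^tq^2\le3r$. As $\gamma\le\frac12$, we get $R\le\frac74r$. Lemma~\ref{lem:agent} now gives \eqref{eq:P1} and \eqref{eq:P5}.

Outside waiting intervals, $d\|e\|^2\le\sigma^2\phi\le\phi/4$. Inside them, $2K\mu^2\ge2+\mu h$ gives
\[
d\|e\|^2\le\frac h{2K}\int_{t'}^tq^2\le\frac{3h\mu^2r}{(2+\mu h)^2}\le3\omega r .
\]
This proves \eqref{eq:P2}. With $X=\|x-z\|$, \eqref{eq:Ulow} and \eqref{eq:Sb} give
\[
V\ge\tfrac\mu2X^2-qX+\tfrac{1+\gamma}{2\mu}q^2+\tfrac\gamma4r\ge\tfrac{\gamma\mu}{2(1+\gamma)}X^2+\tfrac\gamma4r,
\]
which implies \eqref{eq:P3}.

Whether or not the agent is waiting, $u^Te\le\eta\|u\|+\sigma\phi$. Adding \eqref{eq:Udot} and \eqref{eq:Sdot} therefore yields
\[
\tfrac d{dt}(U+S)\le u^T(\hat x-z)+(Kd+\sigma)\phi .
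\]
Now \eqref{eq:P4} follows from \eqref{eq:design} and the identity
\begin{equation}\label{eq:polar}
2u_i^T(\hat x_i-z)=\textstyle\sum_ja_{ij}(\|\hat x_j-z\|^2-\|\hat x_i-z\|^2)-\phi_i .
\end{equation}
\end{proof}

Let $D=\sum_i(\phi_i+\omega_ir_i)$. Balance and \eqref{eq:P2} give $\sum_id_i\|e_i\|^2\le3D$ and
\begin{equation}\label{eq:dis}
\sum_{i,j}a_{ij}\|x_i-x_j\|^2\le\sum_i\big(3\phi_i+6d_i\|e_i\|^2\big)\le18D .
\end{equation}
For $\mathbf z=(z_1,\dots,z_N)$ with $z_i\in\dom f_i$, let $W_{\mathbf z}(t)=\sum_iV_i(t;z_i)$. By balance, $\sum_{i,j}a_{ij}\|\hat x_i-z_i\|^2=\sum_{i,j}a_{ij}\|\hat x_j-z_j\|^2$. When \eqref{eq:P4} is summed, the edges with $z_i=z_j$ thus cancel, and
\begin{equation}\label{eq:Wdot}
\dot W_{\mathbf z}\le\frac12\sum_{z_i\ne z_j}a_{ij}\|\hat x_j-z_i\|^2-\frac\gamma2D .
\end{equation}
If all $z_i$ equal $z$, we write $W_z$, and we put $W=W_{x^*}$. Since $\sum_i\lambda_i=0$,
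\begin{equation}\label{eq:W}
W_z=W+f(z)-f(x^*)\ge W\ge0,\qquad\dot W\le-\tfrac\gamma2D .
\end{equation}

The following lemma replaces the ordering argument of first-order consensus. It says that separated groups of agents cannot approach each other without dissipation, however much time they are given.

\begin{lemma}[Separation]\label{lem:sep}
Let $g>0$, and suppose that $\|z_i-z_j\|\ge g$ whenever $z_i\ne z_j$. If $s\le t$ and
\begin{equation}\label{eq:small}
W_{\mathbf z}(s)+44\textstyle\int_s^tD<\gamma\mu g^2/64,
\end{equation}
then
\[
W_{\mathbf z}(t)\le W_{\mathbf z}(s)+44\int_s^tD,\qquad\int_s^t\sum_{z_i\ne z_j}a_{ij}<\mu .
\]
\end{lemma}
\begin{proof}
Consider a time at which $\|x_i-z_i\|<g/4$ for all $i$. If $z_i\ne z_j$, then $\|x_i-x_j\|\ge g/2$, and so
\[
\|\hat x_j-z_i\|\le\|e_j\|+\tfrac32\|x_i-x_j\| .
\]
By \eqref{eq:dis}, the right side of \eqref{eq:Wdot} is then at most
\[
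\textstyle\sum_{i,j}a_{ij}\big(\|e_j\|^2+\frac94\|x_i-x_j\|^2\big)\le44D .
\]
Suppose that $\max_i\|x_i-z_i\|\ge g/4$ somewhere in $[s,t]$, and let $t_1$ be the first such time. Integration over $[s,t_1)$ and \eqref{eq:small} give $W_{\mathbf z}(t_1)<\gamma\mu g^2/64$, contradicting \eqref{eq:P3}. Hence the above estimates hold throughout $[s,t]$, which proves the first claim. By \eqref{eq:dis} and \eqref{eq:small}, the integral in the second claim is at most $72g^{-2}\int_s^tD<\mu$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:f}--\ref{as:p} and \eqref{eq:design}, system \eqref{eq:alg}, \eqref{eq:trig} has the following properties.
\begin{enumerate}
\item[(i)] The solution exists for all $t\ge0$, and the broadcasts of agent $i$ are at least $h_i$ apart.
\item[(ii)] Every $x_i(t)$ converges, and agents in the same component of $\mathcal G_\infty$ have the same limit.
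\item[(iii)] If $\mathcal G_\infty$ is connected, then $x_i(t)\to x^*$ for all $i$.
\item[(iv)] If $\mathcal G_\infty$ is not connected, there are quadratic objectives with the given $\mu_i$, and an initial state, such that consensus fails from every sufficiently late starting time.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) With the values $\hat x_j$ frozen, the inputs are bounded, and (F1) defines the motion for all later times. Follow it to the earliest triggering time, update the agents that trigger, and repeat, possibly at the same instant. Every repetition contains a broadcast, and agent $i$ broadcasts at most $1+t/h_i$ times in $[0,t]$. The construction therefore covers $[0,\infty)$.

(ii) By \eqref{eq:W} and \eqref{eq:P3}, the $x_i$ are bounded and $\int_0^\infty D<\infty$. In particular $\phi_i$ is integrable, so $r_i\to0$ and $R_i\to0$ by \eqref{eq:P1}.

Let $z^0$ be a common relative interior point of the domains, and let $E_i$ be the subspace parallel to the affine hull of $\dom f_i$. The function $V_i(t;z^0)\le W_{z^0}(0)$ is bounded. For $y$ in a small ball of $E_i$, the value $f_i(z^0+y)$ is bounded too, and
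\[
0\le V_i(t;z^0+y)=V_i(t;z^0)+f_i(z^0+y)-f_i(z^0)+\lambda_i^Ty .
\]
Hence the projection of $\lambda_i(t)$ onto $E_i$ is bounded.

Choose $s_n\to\infty$ such that each $x_i(s_n)$ converges, say to $z_i$. Both $x_i-z^0$ and $x_i-z_i$ lie in $E_i$. The inequality $V_i(t;z^0)\ge0$ thus bounds $f_i(x_i)$ from above, so $z_i\in\dom f_i$ by lower semicontinuity. Also $\lambda_i(s_n)^T(x_i(s_n)-z_i)\to0$. Therefore
\[
\limsup_nV_i(s_n;z_i)=f_i(z_i)-\liminf_nf_i(x_i(s_n))\le0,
\]
that is, $W_{\mathbf z}(s_n)\to0$.

Let $g$ be the least distance between distinct points $z_i$, or $g=1$ if they all coincide. For large $n$, \eqref{eq:small} holds with $s=s_n$ and every $t\ge s_n$. Lemma~\ref{lem:sep} gives
\[
\sup_{t\ge s_n}W_{\mathbf z}(t)\le W_{\mathbf z}(s_n)+44\int_{s_n}^\infty D\to0 .
\]
By \eqref{eq:P3}, $x_i(t)\to z_i$. The lemma also shows that $a_{ij}$ is integrable whenever $z_i\ne z_j$. This proves (ii).

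(iii) All $z_i$ now equal one point $z$, and $W_z(t)\to0$. By \eqref{eq:W}, $f(z)\le f(x^*)$, so $z=x^*$.

(iv) Let $z_i=0$ on one component of $\mathcal G_\infty$, and let $z_i$ be a fixed unit vector elsewhere. Take $f_i=\frac{\mu_i}2\|\cdot-z_i\|^2$, and start at time $s$ from $x_i=z_i$, $\lambda_i=0$. Then $R_i(s)=0$ and $W_{\mathbf z}(s)=0$. The value $W(s)$ does not depend on $s$. By \eqref{eq:W} and \eqref{eq:P3}, all $\|x_i\|$, and hence all $\|\hat x_i\|$, have a bound $B$ independent of $s$. By \eqref{eq:Wdot},
\[
\sup_{t\ge s}W_{\mathbf z}(t)\le\frac{(B+1)^2}2\int_s^\infty\sum_{z_i\ne z_j}a_{ij},
\]
which tends to zero as $s\to\infty$. For large $s$, \eqref{eq:P3} gives $\|x_i(t)-z_i\|\le\frac14$ for all $i$ and $t\ge s$.
\end{proof}

\begin{remark}\label{rem:source}
The threshold of \cite{lsl} is $\sigma_i=\sqrt{c_i}(\frac12-d_i/\mu_i^2)$ with $c_i\in(0,1)$, under the gain condition $d_i/\mu_i^2<\frac12$. We read this condition uniformly in time, as $d_i/\mu_i^2\le\vartheta_i$ for some $\vartheta_i\in(0,\frac12)$. This is automatic for finitely many graph modes. Since $\cK(\tau)\le1+\frac58\tau$, condition \eqref{eq:design} then holds with
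\[
h_i=(1-\sqrt{c_i})(\tfrac12-\vartheta_i)/(\mu_i\vartheta_i).
\]
So every such design admits a positive waiting time, with its gain and threshold unchanged. Our proofs also cover $h_i=0$, with $\cK(0)=1$ and $S_i=q_i^2/\mu_i$, for any solution that exists on $[0,\infty)$. This recovers \cite[Theorem~1]{lsl} under the same reading. Section~\ref{sec:ex} shows that Zeno behavior does occur when $h_i=0$.
\end{remark}

\begin{remark}
Parts (ii) and (iv) are modeled on \cite[Theorem~1]{ht}. Centering a Lyapunov function at a cluster point is familiar from products of paracontractions \cite{ekn}. Here the cluster point need not be an equilibrium, and Lemma~\ref{lem:sep} makes up for the resulting lack of monotonicity.
\end{remark}

\subsection{Convergence Rate}
No rate in physical time can hold for all graphs with $\mathcal G_\infty$ connected. As in \cite{mg}, we measure time by accumulated weight. We say that $0=T_0<T_1<\cdots$ divide time into \textit{epochs} if
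\begin{equation}\label{eq:epoch}
\int_{T_k}^{T_{k+1}}\sum_{i\in\mathcal S,\,j\notin\mathcal S}a_{ij}\ge\mu
\end{equation}
for all $k$ and all nonempty $\mathcal S\subsetneq\mathcal N$. An infinite sequence of epochs exists exactly when $\mathcal G_\infty$ is connected. Recall from \eqref{eq:P3} that $\sum_i\|x_i-x^*\|^2\le4W/(\gamma\mu)$.

\begin{theorem}\label{th:rate}
In the setting of Theorem~\ref{th:main}, let each $f_i$ be $l_i$-smooth, and put $l=\max_il_i$.
\begin{enumerate}
\item[(i)] For every sequence of epochs, whatever their lengths,
\[
W(T_{k+2})\le\frac{W(T_k)}{1+1/\Gamma},\quad\Gamma=M^2\Big(\frac{512Nl}{\gamma\mu}\Big)^N .
\]
\item[(ii)] Suppose that $d_i\le\bar d$ for all $i$, and that $T,\chi>0$ satisfy
\begin{equation}\label{eq:chi}
\int_t^{t+T}\!\sum_{i,j}a_{ij}\|y_i-y_j\|^2\ge2T\chi\sum_i\|y_i-\bar y\|^2
\end{equation}
for all $t$ and all fixed $y_1,\dots,y_N$, with mean $\bar y$. Then
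\[
W(t+T)\le\frac{W(t)}{1+\varrho T},\quad\varrho=\frac{\gamma\chi}{15M^2l(1+\bar dT^2)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We use $d_i\le\mu_i^2/2$, which follows from \eqref{eq:design}, and $\omega_i\ge2\mu_i/M$.

(i) Let $J=\int_{T_k}^{T_{k+2}}D$. Applying \eqref{eq:epoch} to a single agent with $\mu_i=\mu$ gives $T_{k+1}-T_k\ge2/\mu$. Hence some $s\in[T_k,T_{k+1})$ has $\sum_i\omega_ir_i(s)\le\mu J/2$, and then $M\sum_ir_i(s)\le M^2J$. Put $\Lambda^2=128Nl/(\gamma\mu)$, and take any $g_0>0$ with
\[
\gamma\mu g_0^2>128(M^2+44)J .
\]

We group the points $x_i(s)$ as follows. Start with $z_i=x_i(s)$ and $g=g_0$. While two distinct values among the $z_i$ are less than $g$ apart, replace all copies of one by the other, and multiply $g$ by $1+\Lambda$. Each step preserves $\|x_i(s)-z_i\|\le g/\Lambda$. The process stops after at most $N-1$ steps. Distinct $z_i$ are then at least $g$ apart, and $g_0\le g\le(1+\Lambda)^{N-1}g_0$.

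By \eqref{eq:P5},
\[
W_{\mathbf z}(s)+44J\le\frac{Nlg^2}{\Lambda^2}+(M^2+44)J<\frac{\gamma\mu g^2}{64}.
\]
Thus Lemma~\ref{lem:sep} applies on $[s,T_{k+2}]$, which contains an epoch. Its second conclusion and \eqref{eq:epoch} force all $z_i$ to coincide. By \eqref{eq:W}, $W(T_{k+2})\le W_{\mathbf z}(s)<\gamma\mu g^2/64$. Letting $g_0$ decrease to its infimum, and using $1+\Lambda\le2\Lambda$ and $M\ge2$, we get
\[
W(T_{k+2})\le2(M^2+44)(4\Lambda^2)^{N-1}J\le\Gamma\,\tfrac\gamma2J .
\]
Since $\frac\gamma2J\le W(T_k)-W(T_{k+2})$, this proves (i).

(ii) Let $J=\int_t^{t+T}D$. Choose $s\in[t,t+T)$ with $\sum_i\omega_ir_i(s)\le J/T$, so that $M\sum_ir_i(s)\le M^2J/(2\mu T)$. Put $y_i=x_i(s)$. By \eqref{eq:P1}, $\sum_i\|\dot x_i\|^2\le M^2D/2$. Hence $\sum_i\|x_i-y_i\|^2\le TM^2J/2$ throughout the window. Balance, \eqref{eq:dis} and \eqref{eq:chi} now give
\[
2T\chi\textstyle\sum_i\|y_i-\bar y\|^2\le(54+3M^2\bar dT^2)J .
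\]
Testing \eqref{eq:chi} on a family supported at one agent with $\mu_i=\mu$ shows that $\chi\le\mu^2\le\mu l$. By \eqref{eq:W} and \eqref{eq:P5},
\begin{align*}
W(t+T)\le W_{\bar y}(s)&\le\frac{l(54+M^2+3M^2\bar dT^2)}{2T\chi}J\\
&\le\frac{\gamma J}{2\varrho T}\le\frac{W(t)-W(t+T)}{\varrho T}.\qedhere
\end{align*}
\end{proof}

\begin{remark}
A UJSC graph satisfies \eqref{eq:chi} with $\chi=\varepsilon/(2TN^2)$; apply Cauchy--Schwarz along a path joining the two most distant $y_i$. So convergence is exponential in the setting of \cite{lsl}.

For a fixed graph, letting $T\to0$ gives the decay rate $\gamma\chi/(15M^2l)$, where $\chi$ is the algebraic connectivity of the symmetrized graph. The order $\chi/l$ cannot be improved. Indeed, take an undirected graph, $f_i=\frac l2\|\cdot\|^2$ and $\hat x_i=x_i$. One mode then has the characteristic polynomial $s^2+ls+\chi$, which has a root with $|\operatorname{Re}s|\le2\chi/l$. We do not claim that the dependence of $\Gamma$ on $N$ is optimal.
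\end{remark}

\subsection{Sharpness of the Design Condition}
For $\sigma_i=0$, condition \eqref{eq:design} reads $K_i\sup_td_i<\frac12$. The next theorem shows that this bound is sharp for every waiting time, so $\cK$ cannot be decreased at any point.

\begin{theorem}\label{th:sharp}
Let $\mu,h,d>0$ satisfy $d\,\cK(\mu h)/\mu^2>\frac12$. Take $f_i=\frac\mu2\|\cdot\|^2$, $h_i=h$ and $\sigma_i=0$. There are $N$ and a periodically switching graph, equal at every time to a directed cycle through all agents with weights $d$, for which \eqref{eq:alg}, \eqref{eq:trig} has an unbounded solution.
\end{theorem}
\begin{proof}
By rescaling we may take $\mu=1$, and it suffices to treat $m=1$. In this proof, integrals are over $[0,h]$ and $\|\cdot\|_2$ is the $L^2$ norm. Let $\psi(t)=\frac12+e^t/(e^h-1)$. Then $\int\psi=1+\frac h2$ and $\|\psi\|_2^2=\frac h4+1+\frac12\coth\frac h2$. The positive function $n=1/\sqrt h+\psi/\|\psi\|_2$ satisfies
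\[
\frac{\int n\int\psi n}{\int n^2}=\frac12\Big(\int\psi+\sqrt h\,\|\psi\|_2\Big)=\cK(h).
\]
The quotient is continuous and invariant under scaling of $n$. Hence there is a step function $n$ with positive integer values such that
\[
\Delta:=d\textstyle\int n\int\psi n-\frac12\int n^2>0 .
\]
Extend $n$ with period $h$, and take a prime $N>\max n$. At time $t$, let agent $j$ receive from agent $j+n(t)$ modulo $N$, with weight $d$. This graph is a directed cycle through all agents. Since $\sigma_i=0$, all agents broadcast at the times $kh$.

Put $\theta=2\pi/N$ and $w(t)=d(e^{\mathrm i\theta n(t)}-1)$. The complex mode $x_j=\xi e^{\mathrm i\theta j}$, $\lambda_j=-\dot x_j-x_j$, has $\sum_j\lambda_j=0$ and obeys $\ddot\xi+\dot\xi=w(t)\xi(kh)$ on $[kh,(k+1)h)$. Let $A=\int w$ and $B=\int e^{t-h}w$. Over one period,
\[
\dot\xi^+=e^{-h}\dot\xi+B\xi,\qquad\dot\xi^++\xi^+=\dot\xi+\xi+A\xi .
\]
The eigenvalues $\rho$ of this map solve
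\[
(\rho-1)(\rho-e^{-h}+B)=A(\rho-e^{-h}).
\]
At $\theta=0$ the root $\rho=1$ is simple. It continues as
\[
\rho=1+A-\frac{AB}{1-e^{-h}}+O(\theta^3).
\]
Here $A=\mathrm i\theta d\int n-\frac12\theta^2d\int n^2+O(\theta^3)$, and $B/(1-e^{-h})=\mathrm i\theta d\int(\psi-\frac12)n+O(\theta^2)$. Substitution gives
\[
|\rho|^2=1+2d\Delta\theta^2+O(\theta^3),
\]
which exceeds $1$ for large $N$. The real or the imaginary part of this mode is an unbounded real solution.
\end{proof}

\section{Discrete-time Algorithm}
Let each $f_i$ be $l_i$-smooth. The Euler scheme of \cite{lsl} with stepsize $\delta>0$ is
\begin{equation}\label{eq:dt}
\begin{gathered}
x_i^+=x_i+\delta v_i,\qquad\lambda_i^+=\lambda_i-\delta u_i,\\
v_i=-\nabla f_i(x_i)-\lambda_i,
\end{gathered}
\end{equation}
where $+$ denotes the next step and $u_i$ is given by \eqref{eq:u}. In this section all times are multiples of $\delta$, $\dot y$ means $(y^+-y)/\delta$, and $\int_s^t$ means $\delta\sum_{s\le k\delta<t}$.

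\subsection{IFP Preservation}
\begin{lemma}\label{lem:dt}
If
\begin{equation}\label{eq:step}
\delta(2l_i-\mu_i)(2+\delta\mu_i)<8,
\end{equation}
then for every $z$, system \eqref{eq:dt} is IFP($-\tilde K_i$) from $u_i$ to $x_i-z$ with storage $U_i+\|v_i\|^2/\mu_i$, where
\[
\tilde K_i=\frac1{\mu_i^2}+\frac\delta{2\mu_i}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:breg}, the storage is at least $\frac\mu4\|x-z\|^2$. Put $w=u-\mu v$, and define $\zeta$ by $\nabla f(x^+)-\nabla f(x)=\delta(\mu v+\zeta)$. Then $v^+=v+\delta(w-\zeta)$. Direct expansion gives
\begin{align*}
\dot U={}&u^T(x-z)+\|v\|^2+\delta u^Tv\\
&-\tfrac1\delta\big[f(x^+)-f(x)-\delta\nabla f(x)^Tv\big].
\end{align*}
Using (F2) and $u=\mu v+w$, we obtain
\begin{align*}
\dot U&\le u^T(x-z)+(1+\tfrac{\delta\mu}2)\|v\|^2+\delta v^Tw-\tfrac{\delta\|\zeta\|^2}{2(l-\mu)},\\
\tfrac{\|v^+\|^2-\|v\|^2}{\delta\mu}&\le\tfrac2\mu v^Tw-\tfrac{2\|\zeta\|^2}{\mu(l-\mu)}+\tfrac\delta\mu\|w-\zeta\|^2,\\
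\tilde K\|u\|^2&=(1+\tfrac{\delta\mu}2)\|v\|^2+(\tfrac2\mu+\delta)v^Tw+\tilde K\|w\|^2 .
\end{align*}
It therefore suffices that
\[
\tfrac\delta\mu\|w-\zeta\|^2\le\tilde K\|w\|^2+\tfrac{4+\delta\mu}{2\mu(l-\mu)}\|\zeta\|^2 .
\]
By the Cauchy--Schwarz inequality, this holds when
\[
\frac{2\delta\mu}{2+\delta\mu}+\frac{2\delta(l-\mu)}{4+\delta\mu}<1,
\]
which is equivalent to \eqref{eq:step}.
\end{proof}

\begin{remark}\label{rem:step}
Condition \eqref{eq:step} contains the range $\delta<(4l_i-2\mu_i)/(2l_i^2-\mu_i^2)$ of \cite{lsl}. Indeed, its left side increases with $\delta$, and at that endpoint it equals
\[
8-\frac{8\mu_i^2(3l_i-2\mu_i)(l_i-\mu_i)}{(2l_i^2-\mu_i^2)^2}\le8 .
\]
It also implies $\delta l_i<2$. To see this, note that the left side is concave in $\mu_i\in[0,l_i]$, and is at least $8$ at both ends if $\delta l_i\ge2$. Conversely, any $\delta<2/l_i$ satisfies \eqref{eq:step} once a sufficiently small valid modulus $\mu_i$ is used.
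\end{remark}

\subsection{Discrete-time Event-triggered Mechanism}
At each step, an agent broadcasts if \eqref{eq:trig} holds. An agent that receives a new value repeats the test, and each agent broadcasts at most once per step. The inputs are computed afterwards, so that $d_i\|e_i\|^2\le\sigma_i^2\phi_i$ for all $i$.

\begin{theorem}\label{th:dt}
Let Assumptions \ref{as:f}--\ref{as:p} hold with $l_i$-smooth objectives. Suppose that every agent satisfies \eqref{eq:step} and
\[
\tilde K_id_i+\sigma_i\le\tfrac12-\gamma
\]
at all steps, for some $\gamma>0$. Then Theorem~\ref{th:main}(ii)--(iv) and Theorem~\ref{th:rate} hold for \eqref{eq:dt}, with $\omega_i=\min\{\mu_i,2/\delta-l_i\}$ and $M=2\max_i\mu_i/\omega_i$.

Conversely, suppose that $d\,(\frac1{\mu^2}+\frac\delta{2\mu})>\frac12$. For $f_i=\frac\mu2\|\cdot\|^2$ and $\sigma_i=0$, there is an unbounded solution on every sufficiently long fixed directed cycle with weights $d$.
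\end{theorem}
\begin{proof}
By Remark~\ref{rem:step}, $0<\delta\omega_i\le1$. Put
\[
r_i=2\omega_i\|v_i\|^2/\mu_i^2,\qquad R_i=\|v_i\|^2/\mu_i+\tfrac\gamma2r_i .
\]
We verify \eqref{eq:P1}--\eqref{eq:P5}. By (F2), $\|v_i^+\|\le(1-\delta\omega_i)\|v_i\|+\delta\|u_i\|$. Convexity of the square gives
\[
\|v_i^+\|^2\le(1-\delta\omega_i)\|v_i\|^2+\delta\|u_i\|^2/\omega_i .
\]
Since $\|u_i\|^2\le\mu_i^2\phi_i/2$, we obtain $\dot r_i\le\phi_i-\omega_ir_i$. The rest of \eqref{eq:P1} follows from $\|v_i\|^2/\mu_i\le Mr_i/4$. The triggering rule gives \eqref{eq:P2}. Identity \eqref{eq:breg} yields
\[
\tfrac{\mu_i}4\|x_i-z\|^2\le V_i-\tfrac\gamma2r_i\le l_i\|x_i-z\|^2+\tfrac{3}{2\mu_i}\|v_i\|^2,
\]
which gives \eqref{eq:P3} and \eqref{eq:P5}. Finally, \eqref{eq:P4} follows from Lemma~\ref{lem:dt}, \eqref{eq:polar} and $u_i^Te_i\le\sigma_i\phi_i$.

The proofs of Lemma~\ref{lem:sep}, Theorem~\ref{th:main}(ii)--(iv) and Theorem~\ref{th:rate} use the dynamics only through these estimates, the identity $\sum_i\lambda_i=0$, and the fact that $\hat x_i$ is a past value of $x_i$. In Lemma~\ref{lem:sep}, the sum over $[s,t_1)$ contains only steps before the first exit, so continuity of trajectories is not needed. Those proofs therefore apply as written.

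For the converse, the Fourier mode with $\theta=2\pi/N$ has the characteristic equation $(\rho-1)(\rho-1+\delta\mu)=\delta^2d(e^{\mathrm i\theta}-1)$. With $A=\delta d(e^{\mathrm i\theta}-1)/\mu$, one root is $\rho=1+A-A^2/(\delta\mu)+O(\theta^3)$. Hence
\[
|\rho|^2=1+\frac{2\delta d}\mu\Big[d\Big(\frac1{\mu^2}+\frac\delta{2\mu}\Big)-\frac12\Big]\theta^2+O(\theta^3),
\]
which exceeds $1$ for large $N$.
\end{proof}

\begin{remark}
The index in \cite[Lemma~3]{lsl} can understate the shortage of passivity. Its proof bounds a function of the Hessian by the value at $l_i$, although the maximum may be at $\mu_i$. For $\mu_i=1$, $l_i=3$ and $\delta=0.1$, that index is about $-0.44$, whereas the exact one is $-1.05$. Thus \cite[Theorem~2]{lsl} would allow a directed cycle with unit weights and $f_i(\mathrm x)=\frac12\mathrm x^T\operatorname{diag}(1,3)\mathrm x$. By Theorem~\ref{th:dt}, the first coordinate is unstable on long cycles.
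\end{remark}

\section{Numerical Example}\label{sec:ex}
The values below are obtained from the formulas above, without simulation.

\textbf{Zeno behavior without waiting}: Take two agents with $a_{12}=a_{21}=a\in(0,\frac12)$, $f_1=\frac12(\mathrm x-1)^2$ and $f_2=\frac12(\mathrm x+1)^2$. Start from $x(0)=(-1,1)$ and $\lambda(0)=0$. Use the rule of \cite{lsl}, that is, $h_i=0$ and $\sigma=\sqrt c(\frac12-a)$.

Let $y=x_2-x_1$ and $\hat y=\hat x_2-\hat x_1$, and suppose that $[0,\ln2]$ contains finitely many events. Between events, $|e_i|\le\sigma|\hat y|$. So if $\hat y>0$, then $y$ and the next value of $\hat y$ are at least $(1-2\sigma)\hat y>0$. By induction, both stay positive on $[0,\ln2]$. But then
\[
\dot y=-y-2-2a\textstyle\int_0^t\hat y\le-y-2,
\]
so $y(\ln2)\le0$, a contradiction. Events therefore accumulate for every admissible $a$ and $c$. With the waiting time of Remark~\ref{rem:source}, the same system converges exponentially.

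\textbf{Continuous-time}: In the five-agent example of \cite{lsl}, one may take $\mu_i=1$, and $d_i\le0.2$. The choice $c_i=0.99$ made there admits $h_i=0.01$. The choice $c_i=0.25$ admits $h_i=1.4$, since $\cK(1.4)\approx1.723<1.75$. For $\sigma_i=0$ one can take $h_i=2.8$, since $\cK(2.8)\approx2.459<2.5$. In contrast, $\cK(2.9)\approx2.512$, so by Theorem~\ref{th:sharp} the value $h_i=2.9$ fails on some network with the same local bounds.

Now let the second of the two graph modes in that example be active only on the intervals $[k^2,k^2+1)$, $k\ge1$. The gaps between its appearances are then unbounded. The times $T_k=(5k+1)^2$, $k\ge1$, define epochs, so Theorem~\ref{th:rate} gives $\|x_i(t)-x^*\|=O(e^{-b\sqrt t})$ for some $b>0$.

\textbf{Discrete-time}: For the same example with $\delta=0.1$, we have $\tilde K_i\le1.05$. Theorem~\ref{th:dt} allows every gain $\beta<1/2.1\approx0.476$, compared with $\beta<0.36$ in \cite{lsl}.

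\section{Conclusion}
With a local waiting time, the event-triggered algorithm of \cite{lsl} is free of Zeno behavior and solves nonsmooth constrained problems on exactly those balanced networks whose persistent graph is connected. For smooth objectives it converges geometrically per epoch, in continuous and in discrete time. Weight balance and strong convexity are still assumed. The gain bounds are sharp at zero threshold; we have not determined the exact stability boundary for positive thresholds.

\end{document}
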